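# WITH DIFFERENT PRIMAL AND DUAL STEP SIZES THE WORST-CASE POTENTIAL REDUCTION IN THE METHOD OF KOJIMA *et al.* IS $\ln 25$ (FOR $n\ge4$, $\nu\ge 9\sqrt n$)

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Roos and Vial studied how much one step of the Kojima–Mizuno–Yoshise method for linear programming reduces the primal-dual potential function with weight $n+\nu$. For different primal and dual step sizes they gave the guarantee 0.345. We prove that the best possible guarantee is exactly $\ln 25=3.218\ldots$ if $n\ge4$ and $\nu\ge9\sqrt n$. Two independent line searches achieve it. Examples with one equality constraint show that, for $n\geq 4$, no value of $\nu$ gives more, and that $\nu<\sqrt{6n-9}$ gives strictly less. For $n\ge6$ the constant cannot be exceeded even if the centering parameter is also optimized, separately in each space.*

**Keywords:** Interior point method, linear programming, potential reduction, plane search, worst-case example.

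**Résumé.** – *Nous démontrons qu'avec des pas primal et dual distincts, la meilleure réduction du potentiel que garantit une itération de la méthode de Kojima, Mizuno et Yoshise en programmation linéaire vaut exactement $\ln 25$, si $n\ge4$ et $\nu\ge9\sqrt n$. Pour $n\ge4$, aucune valeur de $\nu$ ne garantit davantage, et la garantie est strictement moindre si $\nu<\sqrt{6n-9}$. Pour $n\ge6$, le libre choix des paramètres de centrage ne permet pas de dépasser cette constante.*

**Mots clés :** Points intérieurs, programmation linéaire, réduction de potentiel, analyse du pire cas.

## 1. INTRODUCTION

In [6], Roos and Vial examined the decrease of the potential function in one iteration of the method of Kojima, Mizuno and Yoshise [3]. They raised the guarantee 0.2 of [3] to 0.267 for a common step size, and they stated the value 0.345 for different primal and dual step sizes, both for $\nu\ge\sqrt{2n-1}$. They also pointed to a tradeoff in the choice of the parameter $\nu$, between the reduction in one step and the total reduction needed, and left its location open.

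The setting is the pair of problems

$$(P)\quad \min\,(c^Tx: Ax=b,\ x\ge0),\qquad (D)\quad\max\,(b^Ty: A^Ty+s=c,\ s\ge0),$$

with $x,s\in\mathbb R^n$, and the potential function of Tanabe [8] and Todd and Ye [9],

$$f(x,s)=(n+\nu)\ln x^Ts-\sum_{i=1}^n\ln x_is_i,\qquad \nu>0.$$

Let $(\Delta x,\Delta s)$ be the direction of [3] at a strictly feasible pair $(x,s)$. The best guarantee that any choice of the two step sizes can offer is

$$\Gamma(n,\nu)=\inf\ \sup_{\alpha,\beta}\ \big[f(x,s)-f(x+\alpha\Delta x,\,s+\beta\Delta s)\big].$$

The infimum is over all problems with $n$ variables and all strictly feasible pairs. The supremum is over all *admissible* real $\alpha,\beta$, that is, those which keep both vectors positive. We prove that

$$\Gamma(n,\nu)=\ln25\qquad\text{if } n\ge4 \text{ and } \nu\ge9\sqrt n .$$

The lower bound is derived in Section 3. In Section 4 we construct examples which show, for $n\ge4$, that $\Gamma(n,\nu)\le\ln25$ for every $\nu$, with strict inequality if $\nu<\sqrt{6n-9}$. So the guarantee reaches its ceiling at a value of $\nu$ between $\sqrt{6n-9}$ and $9\sqrt n$. For $n\ge6$ the same ceiling holds when the primal and the dual step are arbitrary, unrelated combinations of the affine scaling and centering directions. We do not determine $\Gamma(n,\nu)$ for $\nu<9\sqrt n$.

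For Karmarkar's method the corresponding question was settled by Anstreicher [1] and McDiarmid [4], the answer being about 0.72. Todd and Ye [10] and Bertsimas and Luo [2] gave lower bounds on the number of iterations of long-step and potential reduction methods. Those bounds concern orders of magnitude, not the one-step constant. We know of no published improvement of the constants in [6]. The later analysis in [7], for instance, works with 0.15 for exact directions.

We shall not use the estimates of [6]. The inequality in Lemma 7 of that paper fails at $(x,y)=(1,0)$, so the argument as printed supports $1-\ln2=0.306\ldots$ rather than 0.345. Our approach does not expand the logarithms. It turns the optimality conditions of two line searches into a statement about triangles.

**Notation.** We write $e$ for the all-one vector, $e_i$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm. The diagonal matrices formed from $x,s,v$ are $X,S,V$, and powers of vectors are taken componentwise. We put $\rho=n+\nu$ and

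$$\varphi(t)=t-1-\ln t\ \ge 0\qquad(t>0).$$

## 2. SEARCH DIRECTIONS AND STEP SIZES

Let $\mu=x^Ts/\rho$. Up to a positive factor, the direction of [3, 6] is the unique solution of

$$S\Delta x+X\Delta s=\mu e-Xs,\qquad \Delta x\in\mathcal N(A),\quad\Delta s\in\mathcal R(A^T),\tag{1}$$

where $\mathcal N$ and $\mathcal R$ stand for null space and range. Define

$$w=Xs/\mu,\quad v=w^{1/2},\quad u=v^{-1}-v,\quad p=VX^{-1}\Delta x,\quad q=VS^{-1}\Delta s .$$

Then

$$e^Tw=\rho,\qquad v^Tu=-\nu,\qquad p+q=u,\qquad p^Tq=0 .$$

The step sizes $\alpha,\beta$ reduce $f$ by

$$\delta(\alpha,\beta)=\sum_i\ln\Big(1+\frac{\alpha p_i}{v_i}\Big)+\sum_i\ln\Big(1+\frac{\beta q_i}{v_i}\Big)-\rho\ln\Big(1+\frac{v^T(\alpha p+\beta q)}{\rho}\Big).\tag{2}$$

Since $\ln(1+t)\le t$, we have

$$\delta(\alpha,\beta)\ge G(\alpha p)+G(\beta q),\qquad G(z):=\sum_i\big[\ln(1+z_i/v_i)-v_iz_i\big].$$

Here $G(\alpha p)$ is the decrease of the primal barrier function $c^Tx/\mu-\sum\ln x_i$, and $G(\beta q)$ is that of the dual barrier function $-b^Ty/\mu-\sum\ln s_i$.

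Each term of $G$ is strictly concave and tends to $-\infty$ at both ends of its domain. Hence $G(\alpha p)$ has a maximizer $\alpha^*$ and $G(\beta q)$ has a maximizer $\beta^*$. (For a zero direction we take the step size 0.) These will be our step sizes. They reduce $f$ by at least

$$K:=G(\alpha^*p)+G(\beta^*q).$$

We record the outcome of the two searches in the positive numbers

$$\xi_i=(1+\alpha^*p_i/v_i)^{-1/2},\qquad \eta_i=(1+\beta^*q_i/v_i)^{-1/2},$$

and we introduce the quadratic form

$$Q(t_0,t_1,t_2)=2t_0t_1+2t_0t_2+2t_1t_2-t_0^2-t_1^2-t_2^2 .$$

LEMMA 1: *One has $K=\sum_i[\varphi(\xi_i^2)+\varphi(\eta_i^2)]$. Moreover, for all real $k,l,m$,*

$$\sum_i\frac1{w_i}\,Q\big(k^2(1-w_i),\ l^2(\xi_i^2-w_i),\ m^2(\eta_i^2-w_i)\big)\le0.\tag{3}$$

*Proof:* Let $g_i=(\xi_i^2-w_i)/v_i$ and $g_i'=(\eta_i^2-w_i)/v_i$. The optimality conditions for $\alpha^*$ and $\beta^*$ read $p^Tg=0$ and $q^Tg'=0$. The first gives

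$$\alpha^*v^Tp=\sum_i\xi_i^2\,\alpha^*p_i/v_i=\sum_i(1-\xi_i^2),$$

so $G(\alpha^*p)=\sum_i\varphi(\xi_i^2)$. The dual term is treated in the same way.

Put $r=p-q$. Then $\|r\|=\|u\|$, $u^Tg=-r^Tg$ and $u^Tg'=r^Tg'$. The sum in (3) therefore equals

$$2k^2u^T(l^2g+m^2g')-k^4\|u\|^2-\|l^2g-m^2g'\|^2=-\|k^2r+l^2g-m^2g'\|^2.\qquad\square$$

## 3. THE GUARANTEED REDUCTION

By Heron's formula, the value of $Q$ at the squared sides of a triangle is 16 times the squared area. We shall show that if $K<\ln25$, then $k,l,m$ can be chosen so that every triple $(k,l\xi_i,m\eta_i)$ forms a triangle. For $\nu\ge9\sqrt n$ this will contradict (3).

We need two relations, valid for positive arguments and immediate from the definition of $\varphi$:

$$\varphi(a^2)+\varphi(a'^2)=(a-a')^2+2\varphi(aa'),\tag{4}$$

$$\varphi(t)+4t=\ln5+\varphi(5t)\ge\ln5.\tag{5}$$

LEMMA 2: *If $K<\ln25$, there are positive numbers $k,l,m$ with*

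$$\max(k,l,m)=1,\qquad klm\ge\tfrac12,\tag{6}$$

*such that, for every $i$, each of $k,\ l\xi_i,\ m\eta_i$ is at most the sum of the other two.*

*Proof:* Fix $\varepsilon>0$. Let $(k,l,m)$ maximize $k+l+m$ over the points of $[0,1]^3$ which satisfy, for all $i$,

$$k\le l\xi_i+m\eta_i+\varepsilon,\qquad l\xi_i\le k+m\eta_i+\varepsilon,\qquad m\eta_i\le k+l\xi_i+\varepsilon .$$

This set is compact and contains the origin. It suffices to prove (6) for the maximizer, since we can then take a limit point as $\varepsilon\to0$.

Increasing a variable can only violate a constraint that has this variable on its left side. So each variable either equals 1 or occurs on the left of an active constraint. In particular $k,l,m>0$, and

$$\begin{aligned}
k<1&\ \Rightarrow\ k>l\xi_i+m\eta_i&&\text{for some } i,\\
l<1&\ \Rightarrow\ l\xi_j>k+m\eta_j&&\text{for some } j,\\
m<1&\ \Rightarrow\ m\eta_h>k+l\xi_h&&\text{for some } h.
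\end{aligned}$$

The indices that occur here are distinct, because at most one of three positive numbers can exceed the sum of the other two. If $k=l=m=1$ there is nothing to prove. By the symmetry between $(l,\xi)$ and $(m,\eta)$, four cases remain.

*Case 1: $l<1$ and $m<1$.* Put $\gamma_1=\sqrt{\xi_j\eta_h}$ and $\gamma_2=\sqrt{\xi_h\eta_j}$. By the Cauchy–Schwarz inequality,

$$\sqrt{lm}\,\gamma_1>\sqrt{(k+m\eta_j)(k+l\xi_h)}\ge k+\sqrt{lm}\,\gamma_2 .$$

Apply (4) to the pairs $(\xi_j,\eta_h)$ and $(\xi_h,\eta_j)$, and then to $(\gamma_1,\gamma_2)$. It follows that the indices $j$ and $h$ contribute to $K$ at least

$$2\varphi(\gamma_1^2)+2\varphi(\gamma_2^2)\ge2(\gamma_1-\gamma_2)^2>\frac{2k^2}{lm}.$$

If $k<1$, then $k^2>4lm\,\xi_i\eta_i$. Adding the contribution of the index $i$, we get from (4) and (5)

$$K>2\varphi(\xi_i\eta_i)+8\xi_i\eta_i\ge\ln25,$$

a contradiction. So $k=1$. Then $2/(lm)<K<4$, which gives (6).

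*Case 2: $k<1$, $l<1$ and $m=1$.* Suppose that $kl<\frac12$. Put $\gamma=\sqrt{\xi_i\xi_j}$ and $\omega=\eta_i\eta_j$. Then

$$\omega<(k-l\xi_i)(l\xi_j-k)=kl(\xi_i+\xi_j)-k^2-l^2\gamma^2\le kl(\xi_i+\xi_j-2\gamma).$$

Thus $\xi_i+\xi_j>2\gamma+2\omega$, and so $(\xi_i-\xi_j)^2>4\omega^2+8\gamma\omega$. By (4) and (5),

$$K\ge(\xi_i-\xi_j)^2+2\varphi(\gamma^2)+2\varphi(\omega)>\ln25+\big[4\omega^2+8(\gamma-1)\omega+2\varphi(\gamma^2)\big].$$

The bracket is nonnegative if $\gamma\ge1$. If $\gamma<1$, then $\varphi(\gamma^2)=(1-\gamma)^2+2\varphi(\gamma)\ge2(1-\gamma)^2$, and the bracket is at least $4(\omega+\gamma-1)^2$. Either way $K>\ln25$, a contradiction.

*Case 3: $k<1$ and $l=m=1$.* If $k<\frac12$, then $\xi_i\eta_i<\frac1{16}$. This gives $K\ge2\varphi(\frac1{16})>3.6$, a contradiction.

*Case 4: $l<1$ and $k=m=1$.* If $l<\frac12$, then $\xi_j-\eta_j>2$. This gives $K>4$ by (4), a contradiction. $\square$

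Condition (6) keeps the triangle with sides $k,l,m$ away from degeneracy. The next lemma expresses this in terms of $Q$. Its identity is closely related to the Neuberg–Pedoe inequality for two triangles [5].

LEMMA 3: *Let $k,l,m>0$ satisfy (6). Then $M:=Q(k^2,l^2,m^2)$ is positive, and for all $t=(t_0,t_1,t_2)\in\mathbb R^3$*

$$Q(k^2t_0,\,l^2t_1,\,m^2t_2)=M\,\big(L(t)^2-T(t)^2\big).\tag{7}$$

*Here $L(t)=\theta_0t_0+\theta_1t_1+\theta_2t_2$, with weights $\theta_j\in[0,\frac12]$ of sum 1. The function $T$ is unchanged when the same number is added to all $t_j$, and*

$$0\le T(t)\le\tfrac{16}{15}\,\big(\max_jt_j-\min_jt_j\big).$$

*Proof:* Let $a,a',1$ be the numbers $k,l,m$ in increasing order, and let $\gamma=aa'=klm\in[\frac12,1]$. Then

$$0\le2\gamma-1\le a^2+a'^2-1\le\gamma^2 .$$

So $k,l,m$ are the sides of a triangle with no obtuse angle, and

$$M=4\gamma^2-(a^2+a'^2-1)^2\ge\gamma(4\gamma-\gamma^3)\ge\tfrac{15}8\gamma .$$

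Write $(\lambda_0,\lambda_1,\lambda_2)=(k^2,l^2,m^2)$ and $\kappa_j=\lambda_0+\lambda_1+\lambda_2-2\lambda_j\ge0$. Expanding gives

$$M=\sum_j\lambda_j\kappa_j=4\lambda_1\lambda_2-\kappa_0^2=\kappa_1\kappa_2+2\lambda_0\kappa_0,\tag{8}$$

and the same with the indices permuted. Hence the numbers $\theta_j=\lambda_j\kappa_j/M$ lie in $[0,\frac12]$ and have sum 1.

Let $\zeta_0,\zeta_1,\zeta_2\in\mathbb R^2$ be the side vectors of the triangle. Thus $\sum\zeta_j=0$, $\|\zeta_j\|^2=\lambda_j$ and $2\zeta_1^T\zeta_2=-\kappa_0$. Define

$$T(t)=\frac{2\gamma}M\,\Big\|\sum_jt_j\zeta_j\Big\| .$$

By (8) and $\gamma^2=\lambda_0\lambda_1\lambda_2$, the coefficients of $t_0^2$ and $t_1t_2$ on the right of (7) are

$$\frac{\lambda_0^2(\kappa_0^2-4\lambda_1\lambda_2)}M=-\lambda_0^2,\qquad\frac{2\lambda_1\lambda_2(\kappa_1\kappa_2+2\lambda_0\kappa_0)}M=2\lambda_1\lambda_2 .$$

By symmetry this proves (7). The invariance of $T$ follows from $\sum\zeta_j=0$. To bound $T$, subtract the median of the $t_j$ from each of them, and use $\|\zeta_j\|\le1$ and $2\gamma/M\le\frac{16}{15}$. $\square$

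THEOREM 1: *Let $n\ge1$ and $\nu\ge9\sqrt n$. At every strictly feasible pair, the step sizes $\alpha^*,\beta^*$ reduce $f$ by at least $\ln25$.*

*Proof:* Suppose that $K<\ln25$, and take $k,l,m$ from Lemma 2. Let $L_i$ and $T_i$ be the values of the functions of Lemma 3 at $(1,\xi_i^2,\eta_i^2)$. Clearly $L_i>0$, and Lemma 2, Heron's formula and (7) give $L_i\ge T_i$. Put

$$F_i=\sqrt{L_i^2-T_i^2},\qquad \Lambda=\sum_iL_i,\qquad F=\sum_iF_i .$$

By (3), Lemma 3 and the Cauchy–Schwarz inequality,

$$0\ge\sum_i\frac{(L_i-w_i)^2-T_i^2}{w_i}=\sum_i\frac{F_i^2}{w_i}-2\Lambda+\rho\ge\frac{F^2}\rho-2\Lambda+\rho .$$

Equivalently,

$$(\rho-\Lambda)^2\le\Lambda^2-F^2.\tag{9}$$

We first bound $\Lambda-F$. Fix $i$, and let $a$ and $a'$ be the smallest and the largest of $1,\xi_i,\eta_i$. Then $L_i\ge a^2$ and $T_i\le\frac{16}{15}(a'+a)(a'-a)$. Moreover

$$L_i-F_i=\frac{T_i^2}{L_i+F_i}\le\min\Big(\frac{T_i^2}{a^2},\ T_i\Big).$$

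If $a'\le1.4a$, the first term of the minimum is at most $2.56^2(a'-a)^2$. Otherwise $a'+a<6(a'-a)$, and the second term is at most $6.4(a'-a)^2$. By (4) and $\varphi(1)=0$ we also have $(a'-a)^2\le\varphi(\xi_i^2)+\varphi(\eta_i^2)$. Summing over $i$ gives

$$0\le D:=\Lambda-F\le6.6K<22.\tag{10}$$

Next we bound $\Lambda$. For $0<\tau<1$ and $t>0$, the inequality $\varphi((1-\tau)t)\ge0$ is the first inequality in

$$\tau(t-1)\le\varphi(t)+\varphi(1-\tau)\le\varphi(t)+\frac{\tau^2}{2(1-\tau)} .$$

Since $0\le\theta_1,\theta_2\le\frac12$, it follows that

$$\Lambda-n=\theta_1\sum_i(\xi_i^2-1)+\theta_2\sum_i(\eta_i^2-1)\le\frac{\ln25}{2\tau}+\frac{n\tau}{2(1-\tau)} .$$

With $\tau/(1-\tau)=\sqrt{(\ln25)/n}$, the right side equals $\sqrt{n\ln25}+\ln5$. Hence

$$\Lambda\le\bar\Lambda:=n+1.8\sqrt n+1.61.\tag{11}$$

Let $n\le16$. From (9) we have $\rho\le2\Lambda$, so $\nu\le n+3.6\sqrt n+3.22$. This is less than $9\sqrt n$ for $1\le\sqrt n\le4$, a contradiction.

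Let $n>16$. Then $\bar\Lambda>22$, and (9), (10) and (11) yield

$$(7.2\sqrt n-1.61)^2\le(\rho-\Lambda)^2\le D(2\bar\Lambda-D)\le22(2\bar\Lambda-22).$$

This implies $7.8\,n-103\sqrt n+415\le0$. That is impossible, since $103^2<4\cdot7.8\cdot415$.

We conclude that $\delta(\alpha^*,\beta^*)\ge K\ge\ln25$. $\square$

## 4. LIMITS TO FURTHER IMPROVEMENT

The step sizes of Theorem 1 maximize only a lower estimate of $\delta$. We now show that an exact search over the whole plane has no better worst case. The examples rest on the cubic

$$\Pi(t)=\Big(1+\frac t2\Big)\Big(1+\frac{1+\sqrt6}{20}\,t\Big)\Big(1+\frac{1-\sqrt6}{20}\,t\Big)=5-\frac{(t-8)^2(t+10)}{160}.\tag{12}$$

Throughout this section $n$ and $\nu$ are fixed and $\varepsilon\downarrow0$.

THEOREM 2: *Let $n\ge4$ and $\nu>0$. For all small $\varepsilon>0$ there is a problem with one equality constraint, and a strictly feasible pair, such that*

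$$\sup_{\alpha,\beta}\delta(\alpha,\beta)\le\ln25+\frac{32}5\cdot\frac{\nu^2-6n+9}{n+\nu}\,\varepsilon+o(\varepsilon).$$

*Consequently $\Gamma(n,\nu)\le\ln25$. The inequality is strict if $\nu<\sqrt{6n-9}$, and equality holds if $\nu\ge9\sqrt n$.*

*Proof:* Take

$$w=(\varepsilon,\,10\varepsilon,\,10\varepsilon,\,W,\dots,W),\qquad W=\frac{\rho-21\varepsilon}{n-3},$$

and let $v=w^{1/2}$ and $u=v^{-1}-v$. Define

$$r=\frac{\|u\|}{\sqrt2}\,(e_2-e_3),\qquad p=\frac{u+r}2,\qquad q=\frac{u-r}2 .$$

Then $p+q=u$ and $p^Tq=0$. The problem is

$$\min\,(v^Tx:\ q^Tx=q^Tv,\ x\ge0).$$

The pair $x=s=v$, with $y=0$, is strictly feasible and has $\mu=1$. The solution of (1) is $\Delta x=p$, $\Delta s=q$.

Put $\alpha=\varepsilon t$ and $\beta=\varepsilon t'$. Since $v^Tr=0$, we have $v^Tp=v^Tq=-\nu/2$. By (2), $\exp\delta(\alpha,\beta)$ equals

$$H(\varepsilon,t,t')=\Pi_\varepsilon(t)\,\Pi_\varepsilon(t')\Big(1-\frac{\varepsilon\nu(t+t')}{2\rho}\Big)^{-\rho},$$

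where

$$\Pi_\varepsilon(t)=\Big(1+\frac{1-\varepsilon}2t\Big)\Big[\Big(1+\frac{1-10\varepsilon}{20}t\Big)^2-\frac{\varepsilon\|u\|^2}{80}t^2\Big]\Big(1+\frac{\varepsilon(1-W)}{2W}t\Big)^{n-3}.$$

With $B=(\nu+3)^2/\rho$ one finds

$$\varepsilon\|u\|^2=\tfrac65+(B-6)\varepsilon+O(\varepsilon^2),\qquad (n-3)\frac{1-W}W=B-\nu-3+O(\varepsilon).$$

Both quantities are rational functions of $\varepsilon$. So, for bounded $t$ and $t'$, the function $H$ extends smoothly to $\varepsilon=0$, with $H(0,t,t')=\Pi(t)\Pi(t')$.

In each space, the factors by which the first three coordinates are multiplied tend to the linear factors in (12). Since $20/(\sqrt6-1)<14$, all admissible $t,t'$ lie in $J=[-3,14]$ when $\varepsilon$ is small. On $J$ we have $-1<\Pi\le5$, and $\Pi=5$ only at $t=8$. Thus $H(0,\cdot,\cdot)$ has the maximum 25 on $J^2$, attained only at $(8,8)$. The maximizers of $H(\varepsilon,\cdot,\cdot)$ on $J^2$ therefore tend to $(8,8)$. Expanding in $\varepsilon$ at these maximizers gives

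$$\max_{J^2}H(\varepsilon,\cdot,\cdot)\le25+\varepsilon\,\frac{\partial H}{\partial\varepsilon}(0,8,8)+o(\varepsilon).$$

At $\varepsilon=0$ and $t=8$, the three factors of $\Pi_\varepsilon$ have the values $5,1,1$. Their logarithmic derivatives with respect to $\varepsilon$ are

$$-\tfrac45,\qquad-\tfrac{56}5-\tfrac45(B-6),\qquad4(B-\nu-3).$$

Each of these occurs twice in $\partial\ln H/\partial\varepsilon$, and the last factor of $H$ adds $8\nu$. The total is

$$\tfrac{32}5(B-6)=\tfrac{32}5\,(\nu^2-6n+9)/\rho .$$

This proves the estimate. The claims about $\Gamma$ follow from it and from Theorem 1. $\square$

One may hope to do better by changing the direction as well. For real $\sigma,\tau$, let $\Delta x(\sigma,\tau)$, $\Delta s(\sigma,\tau)$ solve (1) with the right-hand side $\sigma\mu e-\tau Xs$. The points

$$\big(x+\Delta x(\sigma,\tau),\ s+\Delta s(\sigma',\tau')\big),\qquad \sigma,\tau,\sigma',\tau'\in\mathbb R,\tag{13}$$

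cover every centering parameter and every step size, chosen independently in the two spaces.

THEOREM 3: *Let $n\ge6$ and $\nu>0$. For every $\delta_0>\ln25$ there is a problem, and a strictly feasible pair, such that no positive point of the form (13) reduces $f$ by $\delta_0$ or more. If $\nu\ge9\sqrt n$, the best guarantee for the search over (13) is therefore exactly $\ln25$.*

*Proof:* Take

$$w=(\varepsilon,\,10\varepsilon,\,10\varepsilon,\,\sqrt\varepsilon,\,\sqrt\varepsilon,\,W,\dots,W),$$

with $W$ determined by $e^Tw=\rho$. Note that $W\to\rho/(n-5)>0$. Let $\mathcal N(A)$ be spanned by

$$d=\tfrac12\big(\sqrt{10},\,1+\sqrt6,\,1-\sqrt6,\,0,\dots,0\big)\qquad\text{and}\qquad e_4-e_5+e_6 .$$

Put $c=x=s=v=w^{1/2}$, $b=Av$ and $y=0$. Let $P$ be the orthogonal projection onto $\mathcal N(A)$. The displacements in (13) are

$$p=Pz,\quad z=\sigma v^{-1}-\tau v,\qquad\text{and}\qquad q=z'-Pz',\quad z'=\sigma'v^{-1}-\tau'v .$$

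The reduction is given by (2) with $\alpha=\beta=1$. Write $\sigma=\varepsilon t$ and $\sigma'=\varepsilon t'$, and assume that $v+p>0$ and $v+q>0$. All estimates below are uniform in the four parameters.

On the first three coordinates, $v$ is $\sqrt\varepsilon$ times a fixed vector, and $v^{-1}=(\sqrt{10},1,1)/\sqrt{10\varepsilon}$. The projection of $(\sqrt{10},1,1,0,\dots,0)$ is $d$. Hence

$$\Big(\frac{p_1}{v_1},\frac{p_2}{v_2},\frac{p_3}{v_3}\Big)=t\Big(\frac12,\frac{1+\sqrt6}{20},\frac{1-\sqrt6}{20}\Big)+O(|\tau|).\tag{14}$$

The same holds for $q,t',\tau'$, with the last two entries interchanged. The ratios on the left exceed $-1$, and the vector on the right has entries of both signs. So

$$t=O(1+|\tau|),\qquad t'=O(1+|\tau'|).\tag{15}$$

On the other coordinates, $z_4=z_5$ and $z_4'=z_5'$ give

$$p_4=-p_5=p_6=\frac{z_6}3,\qquad q_4=z_4'-\frac{z_6'}3,\quad q_5=z_4'+\frac{z_6'}3,\quad q_6=\frac{2z_6'}3,$$

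while $p_i=0$ and $q_i=z_6'$ for $i>6$. Positivity in coordinates 4 and 5 requires

$$|z_6|<3\varepsilon^{1/4},\qquad|z_6'|<3\varepsilon^{1/4}\,(1+t'\sqrt\varepsilon-\tau').$$

Now $z_6=\varepsilon t/\sqrt W-\tau\sqrt W$, and likewise for $z_6'$. With (15) this gives $|\tau|=O(\varepsilon^{1/4})(1+|\tau|)$, and the same for $\tau'$. Thus $\tau$ and $\tau'$ are $O(\varepsilon^{1/4})$, and $t,t'$ are bounded.

We can now estimate the terms of (2). By (14) we have $t\ge-2-o(1)$, and the first three primal factors have the product $\Pi(t)+o(1)\le5+o(1)$. The same is true in the dual space. The factors for coordinates 4 and 5 have a product of at most 1 in the primal space, and at most $(1+t'\sqrt\varepsilon-\tau')^2=1+o(1)$ in the dual space. Finally $p,q\to0$, so the remaining coordinates and the duality gap contribute $o(1)$ to (2). The reduction is thus at most $\ln25+o(1)$.

The last assertion follows from Theorem 1, whose step is of the form (13). $\square$

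*Remark 1:* For $n\ge3$ and $\nu\geq9\sqrt n$, different step sizes are strictly better in the worst case than a common one, as the estimates in [6] suggest. In the construction of Theorem 2 take instead $w=(\varepsilon,\varepsilon,W,\dots,W)$ with $e^Tw=\rho$, and $r=\|u\|e_2$, $\alpha=\beta=2\varepsilon t$. The admissible $t$ are bounded, and $\exp\delta$ tends uniformly to $(1+t)^2(1+2t-t^2)$. This polynomial is largest at $t=(1+\sqrt5)/2$, where it is below 11.1. So a common step size cannot guarantee a reduction of 2.41.

*Remark 2:* We return to the tradeoff raised in [6]. One has $f\ge\nu\ln x^Ts+n\ln n$, with equality on the central path. From a central starting point, a guarantee of $\delta_0$ per step therefore divides the duality gap by $R$ within $\lceil(\nu/\delta_0)\ln R\rceil$ iterations. For $\nu=9\sqrt n$, Theorem 1 gives $\nu/\delta_0<2.8\sqrt n$. For $n\ge4$, Theorem 2 shows that every larger $\nu$ gives a larger coefficient, whatever the step sizes. A better bound for larger $\nu$ would have to come from an argument other than a uniform guarantee for one step.
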